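# Order Sensitivity: A Tight Tradeoff Between Mistakes and Presentation Order in Language Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a language generator must know about the order in which its examples arrived. On the staircase family of Li and Zhang, every optimal mistake guarantee is attained by a generator that sees only the set of examples. We show that this fails as soon as two staircases interlock, and we determine the cost. A generator has **order sensitivity** at most $s$ if reordering a fixed sample can produce at most $s$ different outputs. For families of $N$ languages, the optimal number of mistakes is $\Theta(N/s)$ for all $s\le N/\log^3N$, and $O(\log^3N)$ for larger $s$. Thus $\Theta(\log N)$ bits about the order are necessary and sufficient for polylogarithmically many mistakes. The tradeoff extends to countable families up to logarithmic factors. It is special to generation without prompts: with prompts, the optimum is $N/\log(2s)$ up to polylogarithmic terms and factors.

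## 1 Introduction

Does a language generator need to know the order of its examples? In language generation in the limit (Kleinberg and Mullainathan, 2024), an adversary chooses this order. The languages compatible with a sample depend only on the sample as a set, so the order appears to carry no information about the target.

Several results support this view. Every family that can be generated in the limit has a *set-driven* generator, one that ignores the order (X. Li et al., 2026). In online classification, the optimal mistake bound is attained by a set-driven learner (Littlestone, 1988). Li and Zhang (2026, Theorem 2) determine all Pareto-optimal mistake and convergence guarantees on a staircase family. Their optimal generators are set-driven, and their proof rules out any gain from using the order.

We ask whether this feature of the staircase extends to other families and, if not, how much of the order is needed. There is a reason for order to matter. A generator receives no feedback, so a language on which it has erred many times can remain a possible target. The order tells the generator which languages these are. The generator of Kleinberg, Peale, and Reingold (2026) keeps one counter per language for this purpose and makes at most $\log N$ mistakes on $N$ languages. We show that some of this information is indispensable, and that about $\log N$ bits of it are nearly as good as all $N$ counters.

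Our contributions are the following.

- **A strict hierarchy.** On $k$ interlocking staircases, sensitivity $k$ allows a single mistake, while sensitivity $k-1$ allows no uniform mistake bound. For $k=2$, every set-driven generator makes about $N/4$ mistakes or more on one of the first $N$ targets.

- **The tradeoff between mistakes and order.** The worst-case optimum at sensitivity $s$ is $\Theta(N/s)$ until it reaches $\log^3N$. The upper bound constructs short candidate lists from the unordered sample alone, and the same lists work for every presentation order. We also obtain target-by-target bounds for countable families.

- **An exponential separation from learning with prompts.** Without prompts, sensitivity $N$ gives $O(\log^3N)$ mistakes. With prompts, polylogarithmically many mistakes require sensitivity $2^{N/\operatorname{polylog}N}$.

## 2 Related Work

**Mistake-bounded generation.** Kleinberg, Peale, and Reingold (2026) introduce mistake bounds for generation. For unrestricted deterministic generators, they prove that $\lfloor\log N\rfloor$ is the worst-case optimum on $N$ languages. They also obtain $O(\log i)$ mistakes on the $i$th language of a countable family. Their method adapts the weight update of Joshi et al. (2025) for learning from correct demonstrations, a model in which Joshi et al. found majority voting over consistent hypotheses to be insufficient. J. Li et al. (2026) characterize optimal mistake bounds by forcing trees, and Jimenez et al. (2026) study polynomial-time generators. To our knowledge, no earlier work gives a linear lower bound for all set-driven generators, or a polylogarithmic upper bound at polynomial sensitivity.

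**Order and memory.** Set-driven learning is a classical topic in language identification (Lange and Zeugmann, 1996). The normalization of X. Li et al. (2026) preserves eventual success, and Theorem 1 shows that no set-driven normalization can preserve mistake bounds. Bounded-memory generators may forget the examples themselves (Kleinberg, Mehrotra, Saberi, and Velegkas, 2026; Flammarion et al., 2026). Our generators keep every example. Counting distinct outputs follows the idea of list replicability (Dixon et al., 2023; Chase et al., 2023), with reordering in place of resampling.

**Techniques.** Exponential weights and penalties are standard in packing and online load balancing (Plotkin et al., 1995; Aspnes et al., 1997). Our online selection steps follow these works and Joshi et al. (2025). X. Li et al. (2026) also exploit the distinction between candidate outputs that have been observed and those that have not. Our main new tool is the potential argument for candidate lists in Appendix A.2.

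## 3 Measuring Dependence on Order

**Languages, histories, and mistakes.** We use the model of Kleinberg, Peale, and Reingold (2026) and Li and Zhang (2026). Languages $L_1,L_2,\ldots$ are infinite subsets of a countable universe $U$. A *history* is a finite sequence of distinct points, and its *sample* is the set of those points. A *generator* $G$ maps every history, including the empty one, to a point outside its sample. Generators are deterministic unless stated otherwise, need not be computable, and may repeat their own outputs.

Let $M_i(G)$ be the supremum, over streams of distinct points of $L_i$, of the number of outputs outside $L_i$. Requiring streams to enumerate $L_i$ does not change this quantity, since every finite history in $L_i$ extends to an enumeration. We write $\log$ for $\log_2$ and $[n]$ for $\{1,\ldots,n\}$.

**Order sensitivity.** The *order sensitivity* of $G$ is
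$$\sup_{S\subseteq U\text{ finite}}\ \bigl|\{G(h):h\text{ is an ordering of }S\}\bigr|.$$
Set-driven generators have sensitivity one. Sensitivity at most $2^b$ means that the output is a function of the sample and a $b$-bit summary of the history. Define
$$\mathsf M(N,s)=\max_{L_1,\ldots,L_N}\ \min_{G\text{ of sensitivity}\le s}\ \max_{i\le N}M_i(G).$$

**Error sets.** For a sample $S$ and a point $x\notin S$, put
$$V(S)=\{i:S\subseteq L_i\},\qquad E_S(x)=\{i\in V(S):x\notin L_i\}.$$
The set $E_S(x)$ has two roles. It lists the compatible targets on which outputting $x$ is a mistake. It also lists the targets that observing $x$ eliminates. We call $S$ a *decision set* if $E_S(x)\ne\varnothing$ for all $x\notin S$.

## 4 Theoretical Findings

We give lower bounds on one explicit family, upper bounds for arbitrary families, and a comparison with prompted learning. Appendix A contains complete proofs.

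### 4.1 Making order matter with interlocking staircases

*GenLimitLib* (Li and Zhang, 2026) studies a staircase whose decision sets form a single chain. One presentation visits all the decision sets of a target, and a set-driven generator can copy any generator's choices along that presentation.

We let $k\ge2$ staircases advance independently. On $U=[k]\times\mathbb N_{>0}$, define
$$L_{j,h}=U\setminus\{(j,g):g\ge h\},\qquad j\in[k],\ h\ge1.$$
Let $\mathcal R_k$ list these languages in order of increasing $h$. A sample now shows how far each column has advanced, but it does not show which column is advancing.

**Theorem 1 (The value of order on interlocking staircases).** *The following hold for $\mathcal R_k$ and every $N\ge1$.*

1. *Some generator of sensitivity at most $k$ makes at most one mistake on every target.*
2. *Every generator of sensitivity less than $k$ has $\max_{i\le N}M_i\ge\lfloor N/k\rfloor/(k(k-1))$.*
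3. *If $k=8s$, every generator of sensitivity at most $s$ has $\max_{i\le N}M_i\ge\frac18\lfloor N/(16s)\rfloor$. This bound also holds in expectation for a random choice among such generators, with the target and stream fixed in advance.*

### 4.2 Determining the tradeoff for arbitrary families

*Mistake-Bounded Language Generation* (Kleinberg, Peale, and Reingold, 2026) chooses a point whose error set has least weight. A sample can offer exponentially many incomparable error sets, and the best one depends on the counters. We show that the choice can be confined to a short list fixed before the order is known.

**Theorem 2 (Optimal mistakes at a given sensitivity).** *For all integers $N,s\ge1$,*
$$\frac18\Bigl\lfloor\frac N{16s}\Bigr\rfloor\ \le\ \mathsf M(N,s)\ \le\ \frac{180N}{s}+5(1+\log^2s)\ln(2N).$$
*In particular, $\mathsf M(N,s)=\Theta(N/s)$ uniformly for $s\le N/\log^3N$, and $\mathsf M(N,s)=O(\log^3N)$ for larger $s$. The generator in the upper bound errs only at decision sets.*

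At a decision set, every generator errs on some compatible target. Our generator therefore also has the best possible convergence deadline, measured over all targets together.

To build a list, we pack unobserved points so that no compatible language excludes many of them. If the next decision set contains none of the packed points, the whole packing remains available. Its score also rises, unless many languages have been eliminated. If the next decision set contains a packed point, that point was valid for every surviving language. The score cannot rise for long while all listed points have heavy error sets, so light choices must appear in the lists often.

Using these lists at several scales gives a guarantee for each target of a countable family.

**Theorem 3 (Countable families).** *There is an absolute constant $C$ such that, for every family $L_1,L_2,\ldots$ and every $s\ge1$, some generator $G$ of sensitivity at most $s$ satisfies*
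$$M_i(G)\le C\,(1+i/s)\log^4(2si)\qquad\text{for all }i.$$

By Theorem 1(3), the dependence on $i/s$ is optimal up to the logarithmic factor.

### 4.3 Separating generation from learning with prompts

*Learning to Answer from Correct Demonstrations* (Joshi et al., 2025) studies hypotheses that assign a nonempty set of correct answers to each prompt. In each round the learner receives a prompt and answers it. It then sees one answer that is correct for the target hypothesis, with no feedback on its own answer. The logarithmic mistake bound for generation was obtained by a reduction to this model.

We take the prompt–demonstration pairs to be distinct. A learner has sensitivity at most $s$ if, for each current prompt, reordering the past pairs produces at most $s$ answers. Let $\mathsf M^{\rm pr}(N,s)$ be the worst-case optimal mistake bound for classes of at most $N$ hypotheses.

**Theorem 4 (The tradeoff with prompts).** *There is an absolute constant $C$ such that, for all $N,s\ge1$,*
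$$\frac18\Bigl\lfloor\frac{N}{66\lceil16\ln(2s)\rceil}\Bigr\rfloor\ \le\ \mathsf M^{\rm pr}(N,s)\ \le\ C\Bigl(\frac{N\log^2(2N)}{\log(2s)}+\log(2N)\Bigr).$$

With $b$ bits about the order, generation costs about $N/2^b$ mistakes, whereas prompted learning costs about $N/b$. Hence Theorem 2 cannot follow from a general result for the prompted model. Its proof uses the fact that a possible output stays available until it is observed, and this fails when the prompt can change.

## 5 Discussion and Conclusion

Order can reduce the number of mistakes from linear to one. In the worst case over families, however, logarithmically many bits about the order give almost its full benefit. Three questions remain.

**Large sensitivity.** For $s>N/\log^3N$ our bounds are not tight. The optimum lies between the unrestricted lower bound $\lfloor\log N\rfloor$ and our $O(\log^3N)$. We do not know whether polynomial sensitivity permits $O(\log N)$ mistakes.

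**Maintaining the summary.** Our generator uses its counters to select a position in the list. We have not shown that a short summary can be updated from the sample, the previous summary, and the new observation alone.

**Computing the lists.** The lists come from exact maximization over packings. We make no claim about running time.

**Verification statement.** The proofs in Appendix A are self-contained apart from Hoeffding's inequality. They have not been formalized in Lean.

## Appendix Roadmap

| Finding | Proof | Main step |
|---|---|---|
| Theorem 1 | A.1 | Hiding the advancing column |
| Theorem 2 | A.2 and A.3 | Candidate lists, then weighted selection |
| Theorem 3 | A.2 and A.4 | Lists that protect small indices |
| Theorem 4 | A.5 | Hiding one of exponentially many directions |

## A Theoretical Findings: Proofs

### A.1 Interlocking staircases

For $n\in\mathbb N_{>0}^k$, let $S(n)=\{(j,g):g<n_j\}$. The language $L_{j,n_j}$ contains $S(n)$ and excludes every unobserved point of column $j$. An output in column $j$ at sample $S(n)$ is therefore a mistake on $L_{j,n_j}$, and we *charge* it to that language. For a generator $G$, let $J(n)$ be the set of columns in which it outputs on orderings of $S(n)$. Then $|J(n)|$ is at most the sensitivity of $G$.

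**Proof of Theorem 1.**

*Attaining one mistake.* At the empty history output $(1,1)$. Otherwise output the lowest unobserved point in the column of the latest observation. The sample and this column determine the output, so the sensitivity is at most $k$.

Fix the target $L_{j,h}$. If $h=1$, no observation lies in column $j$, and only the initial output can be wrong. If $h>1$, the initial output is valid. A later mistake requires that $(j,1),\ldots,(j,h-1)$ have all appeared and that the latest observation is one of them. This happens at most once.

*Sensitivity less than $k$.* Let $H=\lfloor N/k\rfloor$, and assume $H\ge1$. There are at least $H^k$ pairs $(n,j)$ with $n\in[H]^k$ and $j\notin J(n)$. The box $[H]^k$ has $kH^{k-1}$ axis-parallel lines. Hence some line in some direction $j$ contains at least $H/k$ points $n$ with $j\notin J(n)$.

Present the sample at the start of this line, and then advance along column $j$. At each of those points, the output is charged to one of the $k-1$ languages $L_{j',n_{j'}}$ with $j'\ne j$. These languages stay fixed and compatible along the line, and they are among the first $N$. One of them receives at least $H/(k(k-1))$ charges.

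*Sensitivity at most $k/8$.* Let $k=8s$ and $m=\lfloor N/(16s)\rfloor$, and assume $m\ge1$. Independently for each column, choose $a_j$ uniformly from $[m]$ and $\tau_j$ uniformly from $[0,1]$. Present $S(a)$. Then visit the columns in increasing order of $\tau_j$, and on visiting column $j$ present
$$(j,a_j),\ldots,(j,a_j+m-1).$$
Call the round just before each of these observations a *$j$-round*. Call it *central* if $\tau_j\in[1/4,3/4]$. The expected number of central rounds is $km/2=4sm$.

Condition on $\tau_j=\tau\in[1/4,3/4]$. The sample in a $j$-round is $S(n)$ for some $n\in[2m]^k$, where $n_{j'}=a_{j'}+m\mathbf 1[\tau_{j'}<\tau]$ for $j'\ne j$. These $k-1$ coordinates are independent with law
$$p_\tau(h)=\begin{cases}(1-\tau)/m,&1\le h\le m,\\ \tau/m,&m<h\le2m.\end{cases}$$
Since $p_\tau\ge1/(4m)$ on $[2m]$, the conditional probability that $S(n)$ occurs in a $j$-round is at most
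$$\prod_{j'\ne j}p_\tau(n_{j'})\le4m\prod_{j'=1}^kp_\tau(n_{j'}).$$
The expected number of central rounds whose output lies in the column being visited is therefore at most
$$\int_{1/4}^{3/4}\sum_{n\in[2m]^k}|J(n)|\cdot4m\prod_{j'=1}^kp_\tau(n_{j'})\,d\tau\le2sm.$$

So at least $2sm$ outputs, in expectation, lie in a column that is not being visited. Each is charged to one of the $16s$ languages $L_{j,a_j}$ and $L_{j,a_j+m}$, all of which are among the first $N$.

This estimate holds for each generator, so it also holds for a random choice of generator. Fix $(a,\tau)$ for which the expected number of such charges is at least $2sm$. One of the $16s$ languages receives at least $m/8$ charges in expectation. A language is charged only while it is compatible. The longest prefix of the presentation contained in that language thus witnesses all these mistakes. ∎

### A.2 Candidate lists that work for every order

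This subsection constructs the lists used in both upper bounds. We allow an initial segment of indices to be protected from mistakes, which is needed only for countable families.

#### A.2.1 Admissible points and chains

Fix a finite nonempty interval $I$ of indices. Write $V^I(S)=V(S)\cap I$ and $E^I_S(x)=E_S(x)\cap I$. A point $x\notin S$ is *admissible at $S$* if $E_S(x)$ contains no index below $\min I$.

A sample $S$ is an *$I$-decision set* if it has an admissible point and $E^I_S(x)\ne\varnothing$ for every admissible $x$. For a family of $N$ languages and $I=[N]$, every unobserved point is admissible, and these are the decision sets of Section 3.

Suppose $S\subseteq S'$ and $x$ is admissible at $S$. The definitions give two facts.

- **(F1)** If $x\in S'$, then $E^I_S(x)\subseteq V^I(S)\setminus V^I(S')$.
- **(F2)** If $x\notin S'$, then $x$ is admissible at $S'$ and $E^I_{S'}(x)=E^I_S(x)\cap V^I(S')$.

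An *$I$-chain* is a sequence $S_1\subset\cdots\subset S_T$ of $I$-decision sets in which each $S_{t+1}$ contains a point admissible at $S_t$. Its *drop* is $d=|V^I(S_1)\setminus V^I(S_T)|$. By (F1), $T-1\le d$. Every nonempty subsequence of an $I$-chain is an $I$-chain with no larger drop.

For nonnegative weights $w$ on indices, write $w(A)=\sum_{i\in A}w_i$.

#### A.2.2 The packing potential

A *packing* at an $I$-decision set $S$ is a finite multiset $B$ of admissible points. The *load* $\ell_B(i)$ of $i\in V^I(S)$ is the number of members of $B$ outside $L_i$. All counts include multiplicity. For $K\ge1$, define
$$f_K(S)=\max_B\Bigl\{|B|-\frac1K\sum_{i\in V^I(S)}\bigl(2^{\ell_B(i)}-1\bigr)\Bigr\}.$$
Some load is at least $|B|/|I|$, so the score tends to $-\infty$ as $|B|$ grows. Packings of bounded size have finitely many scores, so the maximum exists. Fix a maximizer $B_K(S)$ for each $S$. The empty packing has score zero, and hence
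$$0\le f_K(S)\le|B_K(S)|.\tag{1}$$

The next lemma shows that optimal packings have small loads, and describes how the potential moves along a chain.

**Lemma A.1 (Loads and progress).** *Let $B=B_K(S)$. Every load of $B$ is at most $1+\log K$. If $S\subset S'$ is an $I$-chain and exactly $\alpha$ members of $B$ lie in $S'$, then*
$$f_K(S')\ge f_K(S)+1-\alpha-\frac{|V^I(S)\setminus V^I(S')|}{K}.\tag{2}$$

**Proof.** Suppose $\ell_B(i)\ge1$, and delete one member of $B$ outside $L_i$. The size falls by one, and the penalty falls by at least $2^{\ell_B(i)-1}/K$. Optimality gives $2^{\ell_B(i)-1}\le K$, which is the load bound.

Next choose $z\in S'$ admissible at $S$. Adding $z$ to $B$ cannot improve the score at $S$, so
$$\sum_{i\in E^I_S(z)}2^{\ell_B(i)}\ge K.$$
Put $\Delta=V^I(S)\setminus V^I(S')$. By (F1), $E^I_S(z)\subseteq\Delta$, and therefore
$$\sum_{i\in\Delta}\bigl(2^{\ell_B(i)}-1\bigr)\ge K-|\Delta|.$$

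Delete from $B$ its $\alpha$ members in $S'$. By (F2), what remains is a packing at $S'$. By (F1), the loads on $V^I(S')$ are unchanged. The size has fallen by $\alpha$, and the penalty has lost exactly the terms indexed by $\Delta$. The new score is at least $f_K(S)-\alpha+(K-|\Delta|)/K$. ∎

We now bound how often all packed points can have heavy error sets.

**Lemma A.2 (Few costly decisions).** *Let $S_1\subset\cdots\subset S_T$ be an $I$-chain with drop $d$. Let $w\ge0$ satisfy $w(I)=1$, and let $\varepsilon>0$. If $w(E^I_{S_t}(x))\ge\varepsilon$ for every $t$ and every $x\in B_K(S_t)$, then*
$$T\le1+\frac{1+\log K}{\varepsilon}+\frac dK.$$

**Proof.** Put $c=1+\log K$ and $V_t=V^I(S_t)$. For $t<T$, let $\alpha_t$ count the members of $B_K(S_t)$ in $S_{t+1}$. Their error sets in $I$ lie in $V_t\setminus V_{t+1}$ by (F1), and they cover each index at most $c$ times. Thus
$$\alpha_t\varepsilon\le c\,w(V_t\setminus V_{t+1}).$$
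In the same way, $|B_K(S_T)|\,\varepsilon\le c\,w(V_T)$. Summing (2) and using (1) gives
$$T-1\le|B_K(S_T)|+\sum_{t<T}\alpha_t+\frac dK\le\frac{c\,w(V_1)}{\varepsilon}+\frac dK\le\frac c\varepsilon+\frac dK.\qquad∎$$

#### A.2.3 Combining scales

Each list combines truncated packings for several values of $K$. Both the truncation sizes and the contributions of the drop form geometric series.

**Proposition A.3 (Universal candidate lists).** *Let $r,u\ge0$ be integers and $q=2^r$. Each $I$-decision set $S$ can be assigned a nonempty list $\Lambda(S)$ of at most $(6+2u)q$ admissible points with the following property. For every $I$-chain $S_1\subset\cdots\subset S_T$ with drop $d$, and all weights $w\ge0$,*
$$\sum_{t=1}^T\min_{x\in\Lambda(S_t)}w\bigl(E^I_{S_t}(x)\bigr)\le\Bigl(1+r(r+u)+\frac{T-1}q+\frac{2d}{2^uq}\Bigr)w(I).\tag{3}$$

**Proof.** For $0\le j<r$, put
$$K_j=2^{u+2j},\qquad c_j=1+u+2j,\qquad\varepsilon_j=2^j/q.$$
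The number $c_j/\varepsilon_j$ is an integer. Place that many members of $B_{K_j}(S)$ in $\Lambda(S)$, or the whole packing if it is smaller. Add one arbitrary admissible point. Since
$$\sum_{j<r}\frac{c_j}{\varepsilon_j}<q\sum_{j\ge0}\frac{1+u+2j}{2^j}=(6+2u)q,$$
the list has the required size.

The case $w(I)=0$ is trivial, so normalize $w(I)=1$. Let $\gamma_t\in[0,1]$ be the $t$th minimum in (3).

Suppose $|B_{K_j}(S_t)|\ge c_j/\varepsilon_j$. By the load bound, the error sets of its $c_j/\varepsilon_j$ selected members have total weight at most $c_j$. Hence $\gamma_t\le\varepsilon_j$. Consequently, whenever $\gamma_t>\varepsilon_j$, the entire packing is listed and each of its error sets has weight above $\varepsilon_j$. Lemma A.2, applied to the subsequence of these $t$, gives
$$T_j:=|\{t:\gamma_t>\varepsilon_j\}|\le1+\frac{c_j}{\varepsilon_j}+\frac d{K_j}.$$

Every $\gamma\in[0,1]$ satisfies $\gamma\le1/q+\sum_{j<r}\varepsilon_j\mathbf 1[\gamma>\varepsilon_j]$. Therefore
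$$\sum_t\gamma_t\le\frac Tq+\sum_{j<r}\varepsilon_jT_j\le\frac Tq+\sum_{j<r}\Bigl(\varepsilon_j+c_j+\frac d{2^{u+j}q}\Bigr).$$
Now $\sum_{j<r}\varepsilon_j=1-1/q$, $\sum_{j<r}c_j=r(r+u)$, and $\sum_{j<r}2^{-j}\le2$. These give (3). ∎

### A.3 The finite-family tradeoff

**Proof of Theorem 2.** The lower bound is Theorem 1(3), applied to the first $N$ languages of $\mathcal R_{8s}$. For the upper bound, put $I=[N]$ and $\lambda=1+\log^2s$.

*Choosing the lists.* If $s\ge6$, use Proposition A.3 with $u=0$ and the largest $q=2^r$ satisfying $6q\le s$. Then $q>s/12$. Since $T-1\le d$, every chain satisfies
$$\sum_t\min_{x\in\Lambda(S_t)}w(E_{S_t}(x))\le\Bigl(\lambda+\frac{36d}s\Bigr)w(I).\tag{4}$$
If $s<6$, use arbitrary one-point lists. Then (4) follows from $T\le d+1$.

*Defining the generator.* Put $\eta=1/(4\lambda)$ and start with $w_i=1$ for all $i$. At a sample $S$ that is not a decision set, output a point $x$ with $E_S(x)=\varnothing$, chosen as a function of $S$. At a decision set, output a point $x\in\Lambda(S)$ minimizing $w(E_S(x))$, and multiply $w_i$ by $1+\eta$ for each $i\in E_S(x)$. Eliminated indices keep their weights, so no weight ever decreases.

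This generator has sensitivity at most $s$ and errs only at decision sets. After $M$ mistakes, the target has weight $(1+\eta)^M$.

*Bounding the total weight.* The decision sets on a stream form an $I$-chain. Split the corresponding rounds into consecutive phases. A phase that starts with total weight $W$ is complete as soon as the total reaches at least $2W$.

Consider a complete phase with drop $d$, final weights $w^*$, and final total $W^*$. Throughout the phase $w\le w^*$. The increase in a round with sample $S$ is thus at most $\eta\min_{x\in\Lambda(S)}w^*(E_S(x))$. The lists do not depend on the weights, so (4) applies to $w^*$ and gives
$$\frac{W^*}2\le W^*-W\le\eta\Bigl(\lambda+\frac{36d}s\Bigr)W^*=\Bigl(\frac14+\frac{9d}{\lambda s}\Bigr)W^*.$$
Hence $d\ge\lambda s/36$. The drops of different phases count disjoint sets of indices, so there are at most $36N/(\lambda s)$ complete phases.

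A complete phase multiplies the total weight by at most $2(1+\eta)<e$. A final incomplete phase multiplies it by less than two. Thus
$$(1+\eta)^M\le2N\exp\bigl(36N/(\lambda s)\bigr).$$
Since $\ln(1+\eta)\ge\eta/(1+\eta)\ge1/(5\lambda)$, we obtain $M\le180N/s+5\lambda\ln(2N)$.

For $s\le N$, the second term is $O(\log^3N)$. For $s>N$, use $\mathsf M(N,s)\le\mathsf M(N,N)$. This proves the asymptotic statements. ∎

### A.4 Countable families

We classify rounds by the smallest index that the next observation eliminates. The generator does not know this index in advance, so its list covers every relevant scale.

**Proof of Theorem 3.**

*Choosing the lists.* Let $\varphi(S)$ be the least $j$ such that $E_S(x)\cap[j]\ne\varnothing$ for every $x\notin S$. Put $\varphi(S)=\infty$ if there is no such $j$. Fix an unobserved point $z(S)$ as follows. If $\varphi(S)$ is finite, its error set avoids all indices below $\varphi(S)$. Otherwise its error set avoids $[2^{|S|}]$.

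Fix $q=2^r$. For $m=1,2,4,\ldots$, let $I_m=\{m,\ldots,2qm\}$, and let $\Lambda_m$ be the lists of Proposition A.3 for $I_m$ with $u=r$. If
$$\varphi(S)/(2q)<m\le\varphi(S)<\infty,\tag{5}$$
then $S$ is an $I_m$-decision set. Indeed, $z(S)$ is admissible, and the error set of every admissible point meets $\{m,\ldots,\varphi(S)\}\subseteq I_m$.

Let $\Gamma(S)$ consist of $z(S)$ and the points of all lists $\Lambda_m(S)$ with $m$ satisfying (5). At most $r+1$ values of $m$ qualify, so
$$|\Gamma(S)|\le1+(r+1)(6+2r)q.\tag{6}$$

*Bounding the cost for fixed weights.* Fix a stream $x_1,x_2,\ldots$ and write $S_t=\{x_1,\ldots,x_t\}$. We claim that, for every horizon $T$ and all summable weights $\omega\ge0$,
$$\sum_{t=0}^T\min_{x\in\Gamma(S_t)}\omega(E_{S_t}(x))\le\sum_i\beta_i\omega_i,\qquad\beta_i=\frac{12i}q+1+\log i+(r+2)(1+2r^2).\tag{7}$$
When $\varphi(S_t)$ is finite, put $\kappa_t=\min E_{S_t}(x_{t+1})$. Then $\kappa_t\le\varphi(S_t)$. The values $\kappa_t$ are distinct, because $x_{t+1}$ eliminates $\kappa_t$. We bound the minimum in (7) in three cases.

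1. If $\varphi(S_t)=\infty$, use $z(S_t)$. Its error set contains $i$ only if $2^t<i$. This happens in at most $1+\log i$ rounds.

2. If $q\kappa_t\le\varphi(S_t)<\infty$, again use $z(S_t)$. Its error set contains $i$ only if $\kappa_t\le i/q$. This happens in at most $i/q$ rounds.

3. Otherwise let $m$ be the power of two with $m\le\kappa_t<2m$. Then (5) holds. Use a point of $\Lambda_m(S_t)$ whose error set has least weight inside $I_m$.

For a fixed $m$, the third case occurs in at most $m$ rounds. Their samples form an $I_m$-chain, since $x_{t+1}$ is admissible at $S_t$. Its drop is at most $2qm$. By (3), the total cost inside $I_m$ is at most
$$(1+2r^2+5m/q)\,\omega(I_m).$$
Indices below $m$ contribute nothing, and each index $i>2qm$ contributes at most $m\omega_i$.

An index $i$ lies in at most $r+2$ intervals $I_m$, and the corresponding values of $m$ sum to at most $2i$. The values of $m$ with $2qm<i$ sum to at most $i/q$. The third case therefore contributes at most $(r+2)(1+2r^2)+11i/q$ to the coefficient of $\omega_i$. Adding the first two cases proves (7).

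*Defining the generator.* Start with $w_i=i^{-2}$. At sample $S$, output a point $x\in\Gamma(S)$ minimizing $\sum_{i\in E_S(x)}w_i/(2\beta_i)$. Multiply $w_i$ by $1+1/(2\beta_i)$ for each $i\in E_S(x)$. The total weight is finite after every round, and its increase equals the minimized sum.

Let $w^*$ be the weights after round $T$, with total $W^*$. Weights never decrease, so (7) with $\omega_i=w_i^*/(2\beta_i)$ gives $W^*-\pi^2/6\le W^*/2$. Hence $W^*<4$. If the target is $L_i$ and $M$ mistakes have occurred, then $(1+1/(2\beta_i))^M\le4i^2$. Since $\beta_i\ge1$, this yields $M\le6\beta_i\ln(2i)$.

*Setting the parameter.* For $s\ge7$, choose the largest $r$ for which the right side of (6) is at most $s$. Then $r\le\log s$ and $1/q=O(\log^2(2s)/s)$. So $\beta_i=O((1+i/s)\log^3(2si))$, as required.

For $s<7$, always output $z(S)$. A mistake on $L_i$ then requires $2^t<i$ or $\kappa_t\le i$. There are at most $1+\log i+i$ such rounds. ∎

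### A.5 Learning with prompts

The lower bound again hides the direction in which several columns advance. Prompts let us force the learner to name a whole direction, out of exponentially many.

**Proof of Theorem 4.**

*Constructing the class.* Put $k=\lceil16\ln(2s)\rceil$ and $T=\lfloor N/(66k)\rfloor$, and assume $T\ge1$. There are $2k$ columns $c\in[k]\times\{0,1\}$. Prompts are vectors $n\in[33T]^{2k}$, indexed by columns. Answers are vectors $z\in\{0,1\}^k$. Let $e(z)$ be the indicator vector of the $k$ columns $(j,z_j)$.

For each column $c$ and each $h\in[33T]$, introduce a hypothesis $(c,h)$. It rejects answer $z$ to prompt $n$ exactly when $e(z)_c=1$ and $n_c=h$. There are $66kT\le N$ hypotheses, and each accepts some answer to every prompt. Define the finite sample
$$S(n)=\{(n',z):n'_c<n_c\text{ whenever }e(z)_c=1\}.$$
It increases with $n$. For every $c$, all its pairs are correct for hypothesis $(c,n_c)$.

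*Forcing mistakes.* Choose $a\in[32T]^{2k}$, $z\in\{0,1\}^k$, and $j\in[k]$ independently and uniformly. Put $n^t=a+t\,e(z)$. The target is $(c,a_c)$, where $c=(j,1-z_j)$.

For $t=0,\ldots,T-1$, first present the pairs of $S(n^t)$ that have not yet appeared, in a fixed order. Then give prompt $n^t$, followed by demonstration $z$. The pair $(n^t,z)$ lies in $S(n^{t+1})\setminus S(n^t)$. So the pairs are distinct, and the sample at this prompt is exactly $S(n^t)$. All presented pairs lie in $S(n^T)$, and $n^T_c=a_c$, so they are correct for the target.

Let $y_t$ be the learner's answer at this prompt. For each $n$, the learner has at most $s$ possible answers to prompt $n$ with sample $S(n)$. By Hoeffding's inequality, at most $e^{-k/8}2^k$ vectors are within Hamming distance $k/4$ of a given answer. Each value of $(n^t,z)$ has probability at most $(32T)^{-2k}2^{-k}$. Thus
$$\Pr[\operatorname{dist}(y_t,z)\le k/4]\le(33/32)^{2k}\,s\,e^{-k/8}\le s\,e^{-k/16}\le\tfrac12.$$
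The answer $y_t$ is a mistake exactly when it differs from $z$ in coordinate $j$. The presentation does not depend on $j$, so this has probability at least $1/8$. Some target and presentation therefore force at least $T/8$ mistakes.

*Attaining the upper bound.* Let $\rho=\lfloor\log s/\log(N+1)\rfloor$ and $B=2+\lfloor N/(\rho+1)\rfloor$. Let $\ell_i$ count the past rounds that began with hypothesis $i$ compatible and in which it rejected the learner's answer. Put $v_i=\lfloor\ell_i/B\rfloor$. Choose an answer minimizing the sum of $2^{v_i}$ over the compatible hypotheses that reject it, with a fixed tie-breaking rule.

This minimum is at most the corresponding sum for the demonstration, which eliminates the hypotheses that reject it. Each hypothesis is eliminated at most once, and the $v_i$ never decrease. Summing over all completed rounds gives, for the current counters,
$$B\sum_i(2^{v_i}-1)\le\sum_i\sum_{0\le l<\ell_i}2^{\lfloor l/B\rfloor}\le\sum_i2^{v_i}.$$
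It follows that
$$\sum_iv_i\le\sum_i(2^{v_i}-1)\le\frac N{B-1}<\rho+1.$$

At most $(N+1)^\rho\le s$ nonnegative integer vectors have sum at most $\rho$. The sample, the prompt, and $v$ determine the answer, so the sensitivity is at most $s$.

The last display also gives $2^{v_i}\le N+1$. The number of mistakes on any target is therefore less than $B(1+\log(N+1))$. Since $\rho+1\ge\log(2s)/(2\log(N+1))$, this is the stated bound. ∎
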